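# Optimal Bounded Stepsizes for the Distributed Gradient Method with Random Quantization on Smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the distributed gradient method with random quantization, agents exchange randomly rounded iterates and use a gradient stepsize $\alpha_k$ and a mixing stepsize $\beta_k$. The best previous rates we know of are $T^{-1/2}$ in mean square error for smooth strongly convex problems and $T^{-1/3}$ in squared gradient norm for smooth nonconvex ones. We determine how much the stepsizes alone can improve these rates. We consider unconstrained smooth problems, exact local gradients, a fixed symmetric network, convex time averaging, and common nonnegative stepsizes with $\alpha_k/\bar\alpha+\beta_k\le1$.

For $\mu$-strongly convex, $L$-smooth problems and $\bar\alpha\le2/(L+\mu)$, the minimax error over predetermined schedules is
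$$(1+o(1))\,\frac{d\,\Delta^2}{16N(1-\sigma_2)^2\mu^2\bar\alpha^2}\cdot\frac{\log^2T}{T}.$$
Here $d$ is the dimension, $\Delta$ the quantization interval, $N$ the number of agents and $1-\sigma_2$ the spectral gap. A schedule of isolated gradient steps attains this value, whereas nonincreasing gradient stepsizes cannot beat $T^{-1/2}$. As $d\to\infty$, adaptive stepsizes do not improve the constant.

For smooth nonconvex problems and $\bar\alpha=1/L$, we obtain the rate $\log T/\sqrt T$. In high dimension, at fixed total quantization variance and under a nondegeneracy condition on the network, no adaptive rule improves this order, and nonincreasing gradient stepsizes cannot beat $T^{-1/3}$.

**Index Terms**—Distributed optimization, random quantization, stepsize design, minimax lower bounds, nonconvex optimization.

## I. Introduction

When agents minimize an average of local functions over a digital network, the simplest way to shorten their messages is to round each iterate at random to a fixed grid. No agent then has to store its neighbors' states or keep a changing codebook synchronized. However, the rounding noise does not decay. The usual remedy is to damp the received messages by a second stepsize $\beta_k$ and to let the gradient stepsize $\alpha_k$ vanish faster than $\beta_k$ [2]–[4].

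Xia, Du and Ren [1] studied this method with general time-average weights, under the name GDSRQ. They sought its rate in terms of the quantization bits, the stepsizes and the number of agents. They also observed numerically that changing the schedule can help considerably, and left open how to adapt the stepsizes to the problem and to the evolution of the algorithm.

This article solves the worst-case form of that question for smooth unconstrained problems. We keep the update and the quantizer, and optimize over both stepsize sequences and the weights. The stepsizes are common to all agents and satisfy $\alpha_k/\bar\alpha+\beta_k\le1$ for a cap $\bar\alpha$. The optimal schedules have no separation of time scales in the usual sense: their gradient steps are rare and never shrink.

### A. Main Contributions

**Strongly Convex Case:** For $\bar\alpha\le2/(L+\mu)$, Theorem 1 gives the minimax error of predetermined schedules with its exact leading constant. It holds in every dimension and on every network satisfying Assumption 1. The order is $\log^2T/T$, and both logarithms are necessary. The last iterate attains the constant, so convex averaging cannot improve it. Nonincreasing gradient stepsizes are limited to $T^{-1/2}$ (Proposition 1). In the limit $d\to\infty$, adaptive rules cannot improve the constant, even if they know the objective functions (Proposition 2).

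**Weakly-Convex Case:** For functions with Lipschitz gradients and $\bar\alpha=1/L$, Theorem 2 gives the rate $\log T/\sqrt T$ without a uniform bound on gradient dissimilarity. A lower bound for all adaptive rules matches it up to a universal constant, and nonincreasing gradient stepsizes are limited to $T^{-1/3}$. These two lower bounds need high dimension at fixed $d\Delta^2$, and a second eigenvector of the network with no zero entry.

Under these assumptions the results are as follows.

| Smooth problem | Previous upper bound | Nonincreasing $\alpha_k$ | Best schedule |
|---|---|---|---|
| Strongly convex | $O(T^{-1/2})$ | $\Omega(T^{-1/2})$ | $(dC_\star+o(1))\log^2T/T$ |
| Nonconvex | $O(T^{-1/3})$ | $\Omega(T^{-1/3})$ | $\Theta(\log T/\sqrt T)$ |

### B. Related Works

Two stepsizes were used for noisy links in [2] and for random quantization in [3], [4]. For smooth strongly convex problems, this recursion and its close variants have rates arbitrarily close to $T^{-1/2}$ [3], $T^{-1/2}\log^2T$ [5] and $T^{-1/2}$ [6]. For smooth nonconvex problems, the exponent $1/3$ is reached or approached in [7], [8]. It also appears for a different method with noisy links in [9]. Several of these papers allow stochastic gradients or time-varying graphs, which we do not consider. Recent accounts of stepsize design under communication noise are [10], [11].

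Our schedules combine two existing ideas. One is to perform many consensus rounds per gradient step [12], [13], which with persistent quantization noise gives convergence to a neighborhood in [14]. The other is to damp noisy consensus by small gains [15]. What is new is the rates that their combination achieves and, above all, the matching lower bounds. Nonmonotone stepsizes also accelerate centralized gradient descent [16], through the different mechanism of long steps. Our nonconvex instance uses high-dimensional concentration of noise, as in [17], and a gate that blocks progress, in the spirit of [18].

Methods that refine the quantizer [19], store copies of neighboring states [20] or add dual variables [21] change the recursion. Our lower bounds do not apply to them, and such methods can be faster.

## II. Preliminaries

### A. Notations and Definitions

Vectors carry the Euclidean norm, and logarithms are natural. For a matrix $\mathbf X$ with rows $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$, put $\|\mathbf X\|^2=\frac1N\sum_i\|\mathbf x_i\|^2$. Its mean row is $\bar{\mathbf x}$, and its disagreement $\mathbf Y$ has rows $\mathbf x_i-\bar{\mathbf x}$. For a random vector or matrix $Z$, put $\|Z\|_{\mathbb E}=(\mathbb E\|Z\|^2)^{1/2}$.

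An *instance* consists of a common starting point $\mathbf x_0$ and functions $f_1,\dots,f_N$ on $\mathbb R^d$ with $L$-Lipschitz gradients. The problem is
$$\min_{\mathbf x\in\mathbb R^d}f(\mathbf x)=\frac1N\sum_{i=1}^Nf_i(\mathbf x).\tag{1}$$
The matrix with rows $\nabla f_i(\mathbf x)$ is $\mathbf G(\mathbf x)$. Fix $0<\mu<L$ and $R,\zeta,F>0$.

**Definition 1 (Strongly Convex Instances).** The class $\mathcal S_d$ contains the instances in which $f$ is $\mu$-strongly convex and its minimizer satisfies $\|\mathbf x_0-\mathbf x^*\|^2\le dR^2$ and $\|\mathbf G(\mathbf x^*)\|^2\le d\zeta^2$.

**Definition 2 (Smooth Weakly Convex Instances).** The class $\mathcal W_d$ contains the instances with $f(\mathbf x_0)-\inf f\le F$ and $\|\mathbf G(\mathbf x_0)\|\le\zeta$.

### B. Distributed Gradient Method with Random Quantization

**Assumption 1 (Network).** $N\ge2$, and $\mathbf A$ is a symmetric, nonnegative, doubly stochastic matrix. Its second largest eigenvalue $\sigma_2$ lies in $(0,1)$, and no eigenvalue is below $-\sigma_2$.

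This holds on a connected graph whenever all $A_{ii}>1/2$, as for the lazy Metropolis matrix in [1]. We write $\lambda=1-\sigma_2$ and fix an eigenvector $\mathbf e$ for $\sigma_2$ with $\frac1N\sum_ie_i^2=1$. Note that $\sum_ie_i=0$.

The quantizer is that of [1], with $\Delta=2^{-b}$ for $b$ bits of resolution. Each coordinate $x$ is replaced by
$$Q(x)=\Delta\lfloor x/\Delta+U\rfloor,\tag{2}$$
where the variables $U$ are uniform on $[0,1)$ and independent across coordinates, agents and times. Thus $\mathbb EQ(x)=x$. If $x$ is at distance $t$ from the center of its cell, then $\operatorname{Var}Q(x)=\Delta^2/4-t^2$. The total variance of a message is therefore at most $V=d\Delta^2/4$.

With $\mathbf x_{i,0}=\mathbf x_0$, the iterates and the outputs are
$$\mathbf x_{i,k+1}=(1-\beta_k)\mathbf x_{i,k}+\beta_k\sum_jA_{ij}Q(\mathbf x_{j,k})-\alpha_k\nabla f_i(\mathbf x_{i,k}),\qquad \mathbf z_i=\sum_{t=0}^T\gamma_t\mathbf x_{i,t}.\tag{3}$$

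**Definition 3 (Schedules and Adaptive Rules).** A *schedule* with horizon $T$ and cap $\bar\alpha$ is a deterministic choice of nonnegative $\alpha_k,\beta_k$ ($0\le k<T$) and $\gamma_t$ ($0\le t\le T$) with
$$\alpha_k/\bar\alpha+\beta_k\le1,\qquad\sum_t\gamma_t=1.\tag{4}$$
An *adaptive rule* obeys the same constraints. It may choose $(\alpha_k,\beta_k)$ from the instance, the history of all agents and independent randomness, and it may choose the weights after the last step.

Condition (4) says that each update is a convex combination of the current iterate, a gradient step of length $\bar\alpha$, and the average of the received messages. Our upper bounds use the following schedules.

> **Algorithm 1: Pulsed Schedule**
>
> **Input:** $B>0$ and integers $K_1,\dots,K_M\ge B$.
>
> **For** each cycle $m=1,\dots,M$:
> 1. Perform one step of (3) with $(\alpha,\beta)=(\bar\alpha,0)$.
> 2. Perform $K_m$ steps of (3) with $(\alpha,\beta)=(0,B/K_m)$.
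>
> Use $(\alpha,\beta)=(0,0)$ in any remaining steps.

## III. Main Results and Convergence Analysis

Assumption 1 is in force throughout, and all proofs are in the Appendix. We begin with two lemmas. The first says that one cycle imitates one centralized gradient step.

**Lemma 1.** *Let $\bar\alpha L\le2$. Let $\mathbf X$ and $\mathbf X^+$ be the states before and after a cycle with $K$ mixing steps. Then*
$$\bar{\mathbf x}^+=\bar{\mathbf x}-\bar\alpha(\nabla f(\bar{\mathbf x})+\mathbf b)+\boldsymbol\xi,\tag{5}$$
*where $\mathbf b$ is a function of $\mathbf X$ with $\|\mathbf b\|\le L\|\mathbf Y\|$, $\mathbb E[\boldsymbol\xi\mid\mathbf X]=0$, and $\mathbb E\|\boldsymbol\xi\|^2\le VB^2/(NK)$. Moreover,*
$$\|\mathbf Y^+\|_{\mathbb E}\le \exp(-\lambda B)\big(3\|\mathbf Y\|_{\mathbb E}+\bar\alpha\|\mathbf G(\bar{\mathbf x})\|_{\mathbb E}\big)+\sqrt{\frac{VB}{\lambda K}}.\tag{6}$$

The second lemma drives the strongly convex lower bounds. Given $a_k,\beta_k\ge0$ with $a_k+\beta_k\le1$, define
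$$y_0=0,\qquad y_{k+1}=(1-\lambda\beta_k-a_k)y_k+a_k.\tag{7}$$
Then $a_k\le y_{k+1}\le1$. With $a_k$ proportional to $\alpha_k$, the number $y_k$ measures the disagreement caused by unequal local gradients. The lemma bounds from below the mixing needed to take gradient steps while this disagreement is small.

**Lemma 2.** *For $0<\theta\le1/2$ and nonnegative $W_0,\dots,W_T$ with $W_T=0$,*
$$\sum_{k<T:\,y_k\le\theta}W_k\log\Big(1+\frac{a_k}{4\theta}\Big)\le\sum_{k<T}W_k\Big(\lambda\beta_k+\frac{\beta_k^2}{\sigma_2}\Big)+\sum_{k=1}^T(W_{k-1}-W_k)\log\Big(1+\frac{y_k}\theta\Big).\tag{8}$$

### A. Analysis of Strongly Convex Objective Functions

Define
$$\mathcal R_{T,d}=\inf_{\text{schedules}}\ \sup_{\mathcal S_d}\ \frac1N\sum_i\mathbb E\|\mathbf z_i-\mathbf x^*\|^2,\qquad C_\star=\frac{\Delta^2}{16N\lambda^2\mu^2\bar\alpha^2}.$$

**Theorem 1.** *Let $0<\bar\alpha\le2/(L+\mu)$. For every $d\ge1$,*
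$$\lim_{T\to\infty}\frac{T}{\log^2T}\,\mathcal R_{T,d}=d\,C_\star.\tag{9}$$
*The limit is attained by the last iterate of Algorithm 1 with $\rho=1-\mu\bar\alpha$ and*
$$M=\Big\lceil\frac{\log T}{2\log(1/\rho)}\Big\rceil,\qquad B=\frac{\log T}{2\lambda},\qquad K_m=\big\lceil(1-\rho)(T-2M)\rho^{M-m}\big\rceil.\tag{10}$$
*The lower bound $\liminf_T T\mathcal R_{T,d}/\log^2T\ge dC_\star$ holds for every cap $\bar\alpha<1/\mu$.*

For $\bar\alpha=2/(L+\mu)$ and $\kappa=L/\mu$, the optimal error is thus asymptotic to
$$\frac{(\kappa+1)^2\,d\,4^{-b}}{64N(1-\sigma_2)^2}\cdot\frac{\log^2T}{T}.$$
Each agent evaluates only $O(\log T)$ gradients. Larger caps below $1/\mu$ can change the constant but not the order. The relative correction in our upper bound is $O(1/\sqrt{\log T})$, so the constant may be approached slowly.

The two logarithms have a simple origin. A gradient step creates disagreement of constant size. Reducing it to $T^{-1/2}$ requires $\sum\beta_k\approx\log T/(2\lambda)$. Within $T$ steps, this forces $\sum\beta_k^2\gtrsim\log^2T/T$, and that sum governs the noise added to the network mean.

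**Proposition 1.** *Let $\bar\alpha<1/\mu$. There is $c>0$, independent of $T$ and $d$, such that for all large $T$ every schedule with nonincreasing $\alpha_k$ has worst-case error at least $cd/\sqrt T$ on $\mathcal S_d$.*

No monotonicity is imposed here on $\beta_k$ or on the weights. Next, let $\mathcal R^{\rm ad}_{T,d}$ be the minimax error over adaptive rules.

**Proposition 2.** *Let $\bar\alpha\le2/(L+\mu)$ and keep $\Delta$ fixed. Then*
$$\lim_{T\to\infty}\frac T{\log^2T}\ \liminf_{d\to\infty}\frac{\mathcal R^{\rm ad}_{T,d}}d=C_\star.$$

### B. Weakly-Convex Case

As in the weakly convex theorem of [1], the local gradients are Lipschitz. We measure the error by $\mathcal G=\frac1N\sum_i\mathbb E\|\nabla f(\mathbf z_i)\|^2$ and set
$$\Psi_T=\sqrt{\frac{L^3FV}N}\cdot\frac{\log T}{\lambda\sqrt T}.$$

**Theorem 2.** *Let $\bar\alpha=1/L$ and fix $V=d\Delta^2/4$. The following statements hold for all sufficiently large $T$.*

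*(a) There are parameters for Algorithm 1 such that, if the agents output their states at the start of a common uniformly random cycle, then $\mathcal G\le3\Psi_T$ on $\mathcal W_d$ for every $d$.*

*Suppose now that $\mathbf e$ can be chosen with no zero entry, and that $d$ is sufficiently large depending on $T$.*

*(b) On some instance in $\mathcal W_d$, every adaptive rule has $\mathcal G\ge c_0\Psi_T$, where $c_0>0$ is a universal constant.*

*(c) On some instance in $\mathcal W_d$, every adaptive rule with nonincreasing $\alpha_k$ has $\mathcal G\ge c_1T^{-1/3}$, where $c_1>0$ does not depend on $T$ or $d$.*

**Remark.** The eigenvector condition holds, for example, when the symmetries of $\mathbf A$ act transitively on the agents. We do not determine the nonconvex rate or the value of adaptivity in fixed dimension. Projections, nonsmooth functions, agent-dependent stepsizes, and stepsizes or weights violating Definition 3 are not covered.

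## Appendix

### A. Proof of Lemma 1

After the gradient step, the mean is $\bar{\mathbf x}-\bar\alpha(\nabla f(\bar{\mathbf x})+\mathbf b)$ with $\mathbf b=\frac1N\sum_i(\nabla f_i(\mathbf x_i)-\nabla f_i(\bar{\mathbf x}))$. Hence $\|\mathbf b\|\le L\|\mathbf Y\|$. The disagreement then has norm at most $(1+\bar\alpha L)\|\mathbf Y\|+\bar\alpha\|\mathbf G(\bar{\mathbf x})\|$.

A mixing step with $\beta=B/K$ maps $\mathbf X$ to $((1-\beta)\mathbf I+\beta\mathbf A)\mathbf X+\beta\mathbf A\boldsymbol\Xi$. The rows of $\boldsymbol\Xi$ are conditionally independent and centered, with variance at most $V$. The step adds to the mean a martingale difference of variance at most $\beta^2V/N$, which gives (5). It changes $\mathbb E\|\mathbf Y\|^2$ to at most $(1-\lambda\beta)^2\mathbb E\|\mathbf Y\|^2+\beta^2V$. Summing the geometric series and taking square roots gives (6). ∎

### B. Proof of Lemma 2

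Since $y_{k+1}=(1-\lambda\beta_k)y_k+a_k(1-y_k)$,
$$\theta+y_{k+1}\ge(1-\lambda\beta_k)\big(\theta+y_k+a_k(1-y_k)\big).$$
Put $\phi_k=\log(1+y_k/\theta)$. Using $-\log(1-t)\le t+t^2/(1-t)$ with $t=\lambda\beta_k\le\lambda$, we get
$$\log\Big(1+\frac{a_k(1-y_k)}{\theta+y_k}\Big)\le\lambda\beta_k+\frac{\beta_k^2}{\sigma_2}+\phi_{k+1}-\phi_k.$$
The left side is nonnegative, and it is at least $\log(1+a_k/(4\theta))$ when $y_k\le\theta$. Multiply by $W_k$ and sum by parts, using $\phi_0=W_T=0$. ∎

### C. Proof of the Upper Bound in Theorem 1

Divide all lengths by $\sqrt d$. Then $V=\Delta^2/4$, and no constant below depends on $d$. Schedule (10) uses $\sum_m(K_m+1)\le T$ steps. Also $\rho^M\le T^{-1/2}<\rho^{M-1}$, so every $K_m$ is at least a constant times $\sqrt T$. In particular $K_m\ge B$ for large $T$.

Let $r_m=\|\bar{\mathbf x}-\mathbf x^*\|_{\mathbb E}$ and $D_m=\|\mathbf Y\|_{\mathbb E}$ after $m$ cycles, and put $v_m=VB^2/(NK_m)$. Since $\bar\alpha\le2/(L+\mu)$, the map $\mathbf x\mapsto\mathbf x-\bar\alpha\nabla f(\mathbf x)$ is a $\rho$-contraction. Lemma 1 gives
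$$r_m^2\le(\rho r_{m-1}+2D_{m-1})^2+v_m,\qquad D_m\le\frac{3D_{m-1}+2r_{m-1}+\bar\alpha\zeta}{\sqrt T}+\sqrt{\frac{VB}{\lambda K_m}}.$$
We have $r_0\le R$ and $D_0=0$, and both $v_m$ and $B/K_m$ tend to zero uniformly in $m$. For large $T$, induction therefore gives $r_m\le R+1$, $D_m\le1$ and
$$D_m=O\big(\sqrt{B/K_m}\big)=O\big(\rho^{-(M-m)/2}\sqrt{\log T/T}\big).$$
Repeated use of $\sqrt{(x+y)^2+v}\le\sqrt{x^2+v}+y$ for $x,y,v\ge0$ yields
$$r_M\le\Big(\sum_m\rho^{2(M-m)}v_m\Big)^{1/2}+\rho^MR+2\sum_{m<M}\rho^{M-1-m}D_m.$$
The last two terms are $O(\sqrt{\log T/T})$. The sum in the first term is at most $VB^2/(N(1-\rho)^2(T-2M))$. Hence the error per coordinate is
$$r_M^2+D_M^2\le\big(1+O(1/\sqrt{\log T})\big)\,C_\star\frac{\log^2T}T.\qquad∎$$

### D. Four Scalar Instances

Translate and rescale the line so that the grid is the set of odd integers. This preserves curvatures and stepsizes, multiplies $R$ and $\zeta$ by $2/\Delta$, and divides errors by $\Delta^2/4$.

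Fix $h\in(\mu,L)$ with $\bar a:=h\bar\alpha<1$. Fix $0<\eta\le1/(4\|\mathbf e\|_\infty)$ with $h(1+\eta e_i)\in[\mu,L]$ for all $i$. For small $\epsilon>0$, the following instances belong to $\mathcal S_1$ and have minimizer $0$.

| | $f_i'(x)$ | $x_0$ | What it detects |
|---|---|---|---|
| I1 | $hx$ | $0$ | rounding noise |
| I2 | $hx$ | $R$ | too few gradient steps |
| I3 | $h(1+\eta e_i)x-\zeta e_i$ | $0$ | disagreement |
| I4 | $hx+h\sqrt\epsilon\min\{x^2,1\}$ | $0$ | fluctuations hidden by averaging |

**Lemma 3.** *Fix $C\ge1$ and let $\epsilon=\epsilon_T\to0$. Suppose that, for infinitely many $T$, some schedule has error at most $\epsilon^2$ on I1 and at most $C\epsilon^2$ on I2–I4. Along these $T$,*
$$\lambda\epsilon\sqrt{NT}\ge(1-o(1))\,\frac{\log(1/\epsilon)}{\bar a}.\tag{11}$$
*If these schedules have nonincreasing $\alpha_k$, then $\liminf\epsilon^2\sqrt T\ge c$ for a constant $c>0$ that does not depend on the sequence $\epsilon_T$.*

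*Proof.* Put $a_k=h\alpha_k$ and $a_T=0$. By (4), $a_k\le\bar a$ and $a_k+\beta_k\le1$. Let $y_k$ be given by (7), and define
$$w_T=0,\qquad w_{k-1}=\gamma_k+(1-a_k)w_k\quad(0\le k\le T).$$
Every sequence with $p_{k+1}=(1-a_k)p_k+b_k$ satisfies
$$\sum_t\gamma_tp_t=w_{-1}p_0+\sum_{k<T}w_kb_k.\tag{12}$$
Taking $p_k\equiv1$ gives $\sum_ka_kw_k=1-w_{-1}$.

**Step 1: Consequences of I2 and I3.** On I2, (12) gives $\mathbb E\bar z=w_{-1}R$. Hence
$$w_{-1}=O(\epsilon),\qquad\sum_ka_kw_k=1-O(\epsilon).\tag{13}$$

On I3, the numbers $p_{i,k}=(h/\zeta)\mathbb Ex_{i,k}$ start at zero and satisfy
$$p_{i,k+1}=(1-\beta_k-a_k)p_{i,k}+\beta_k\sum_jA_{ij}p_{j,k}+a_ke_i(1-\eta p_{i,k}).$$
By induction $|p_{i,k}|\le2\|\mathbf e\|_\infty$, so $1-\eta p_{i,k}\ge1/2$. Put $\pi_k=\frac1N\sum_ie_ip_{i,k}$. Then
$$\pi_{k+1}\ge(1-\lambda\beta_k-a_k)\pi_k+a_k/2,\qquad\bar p_{k+1}=(1-a_k)\bar p_k-\eta a_k\pi_k.$$
The first relation gives $\pi_k\ge y_k/2$. The error bound makes both $\sum_t\gamma_t\pi_t$ and $|\sum_t\gamma_t\bar p_t|$ of order $O(\epsilon)$. By (12),
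$$\sum_t\gamma_ty_t+\sum_ka_kw_ky_k=O(\epsilon).\tag{14}$$

**Step 2: Consequences of I1 and I4.** On I1 the iterates stay in $[-1,1]$, where the rounding variance is $1-x^2$. Put
$$m_k=\frac1N\sum_i\mathbb Ex_{i,k}^2,\qquad u_k=\mathbb E\bar x_k^2,\qquad s_k=\frac{\beta_k^2(1-m_k)}N.$$
The matrix $(1-\beta_k-a_k)\mathbf I+\beta_k\mathbf A$ has operator norm $1-a_k$. Therefore
$$u_{k+1}=(1-a_k)^2u_k+s_k,\qquad m_{k+1}\le(1-a_k)^2m_k+Ns_k,$$
and $u_k\le m_k\le Nu_k$. By (12) and orthogonality of martingale differences,
$$\sum_kw_k^2s_k=\mathbb E\bar z^2\le\epsilon^2.\tag{15}$$

Run I4, with iterates $x'_{i,k}$, on the same uniform variables as I1. The quantizer is monotone and unbiased, so $\mathbb E|Q(x)-Q(x')|=|x-x'|$. Thus $\delta_k=\frac1N\sum_i\mathbb E|x_{i,k}-x'_{i,k}|$ satisfies $\delta_{k+1}\le(1-a_k)\delta_k+a_k\sqrt\epsilon$, and $\delta_k\le\sqrt\epsilon$. Since $\min\{x^2,1\}$ is $2$-Lipschitz, (12) gives
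$$-\mathbb E\bar z'\ge\sqrt\epsilon\sum_ka_kw_k(m_k-2\sqrt\epsilon).$$
The left side is $O(\epsilon)$, so
$$\sum_ka_kw_ku_k=O(\sqrt\epsilon).\tag{16}$$

**Step 3: Test weights.** Rounding noise vanishes on the grid, so (15) controls $\beta_k$ only while $m_k$ is small. We modify $w_k$ to remove the other steps. Let
$$\omega=\epsilon^{7/4},\qquad\delta=\epsilon^{1/8},\qquad w_k^-=\min\{w_k,\omega\},\qquad w_k^+=w_k-w_k^-.$$
Define $g_T=0$ and $g_{k-1}=(1-a_k)\big[(1-a_k)g_k+a_kw_k^-\big]$. Since $(1-a_k)w_k^-\le w_{k-1}^-$, backward induction gives $0\le g_k\le w_k^-$. Also
$$(1-\bar a)a_kw_k^--2a_kg_k\le g_{k-1}-g_k\le a_kw_k.\tag{17}$$
With $C_1=2/(1-\bar a)$, set
$$\tilde W_k=w_k^++C_1g_k\le C_1w_k,\qquad W_k=\tilde W_k\max\{1-u_k/\delta,0\}.$$
We need three properties of these weights.

*Mass.* Summing the left inequality in (17) and using $g_{-1}\le w_{-1}$ and (13) gives $\sum a_k\tilde W_k\ge1-O(\epsilon)$. By (16), passing to $W_k$ loses $O(\sqrt\epsilon/\delta)=o(1)$. Let $\theta=J\epsilon$ for a constant $J\ge1$. By (14),
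$$\sum_{k:\,y_k\le\theta}a_kW_k\ge1-O(1/J)-o(1).\tag{18}$$

*Cost.* By (15), $\sum w_k^+s_k\le\epsilon^2/\omega=\epsilon^{1/4}$. Next, $s_k\le u_{k+1}-u_k+2a_ku_k$. Summation by parts, (17) and (16) then give
$$\sum_kg_ks_k\le3\sum_ka_kw_ku_k=O(\sqrt\epsilon).$$
Hence $\sum\tilde W_ks_k=O(\epsilon^{1/4})$. Wherever $W_k>0$ we have $m_k\le N\delta$, so $\beta_k^2\le Ns_k/(1-N\delta)$. It follows that $\sum W_k\beta_k^2=o(1)$. By Cauchy–Schwarz, (15) and $g_k\le\omega$,
$$\sum_kW_k\beta_k\le\sqrt{\frac{NT}{1-N\delta}}\,\Big[\epsilon+C_1\Big(\omega\sum_kg_ks_k\Big)^{1/2}\Big]=(1+o(1))\,\epsilon\sqrt{NT}.$$

*Variation.* We have $w_{k-1}^+-w_k^+\le\gamma_k$ and $u_k\le u_{k-1}+s_{k-1}$. Together with (17), these give
$$W_{k-1}-W_k\le\gamma_k+C_1a_kw_k+\tilde W_{k-1}s_{k-1}/\delta.$$
Against the first two terms, bound $\log(1+y_k/\theta)$ by $y_k/\theta$ and use (14). Against the third, bound it by $\log(1+1/\theta)$. The last sum in (8) is then at most $O(1/J)+O(\epsilon^{1/8}\log(1/\epsilon))=O(1)$.

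**Step 4: Conclusion.** Lemma 2 now gives
$$\sum_{k:\,y_k\le\theta}W_k\log\Big(1+\frac{a_k}{4\theta}\Big)\le(1+o(1))\lambda\epsilon\sqrt{NT}+O(1).\tag{19}$$
By concavity, the logarithm is at least $(a_k/\bar a)\log(1+\bar a/(4J\epsilon))$. Apply (18), let $T\to\infty$, and then let $J\to\infty$. This proves (11).

Suppose $\alpha_k$ is nonincreasing. Every $k\ge1$ in the sum has $a_k\le a_{k-1}\le y_k\le\theta$, so its logarithm is at least $a_k/(5\theta)$. The term $k=0$ contributes $O(\epsilon)$ to (18), because $w_0\le w_{-1}/(1-\bar a)$. For a fixed large $J$ and all large $T$, the left side of (19) is therefore at least $1/(10J\epsilon)$. This proves the second claim. ∎

### E. Proof of the Lower Bound in Theorem 1 and of Propositions 1 and 2

We keep the units of Appendix D. Choose $c<1/(4N\lambda^2h^2\bar\alpha^2)$ and $\epsilon^2=c\log^2T/T$. Since $\log(1/\epsilon)\sim\frac12\log T$, this choice contradicts (11). Hence, for any fixed $C$ and all large $T$, the errors $\mathcal E_1,\dots,\mathcal E_4$ of every schedule on I1–I4 satisfy
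$$\mathcal E_1>\epsilon^2\quad\text{or}\quad\max_{j\ge2}\mathcal E_j>C\epsilon^2.\tag{20}$$
Using one scalar instance in all $d$ coordinates gives an instance of $\mathcal S_d$ with $d$ times the error. Take $C=1$, restore the factor $\Delta^2/4$, let $c$ increase to its bound, and let $h\downarrow\mu$. This completes Theorem 1. Proposition 1 follows in the same way from the second claim of Lemma 3, with $\epsilon^2$ a small multiple of $T^{-1/2}$.

For Proposition 2, the upper bound is Appendix C. For the lower bound, fix $\tau\in(0,1)$, take $C=3/\tau$, and fix a large $T$. By (20), every schedule $S$ satisfies
$$(1-\tau)\mathcal E_1(S)+\frac\tau3\sum_{j\ge2}\mathcal E_j(S)\ge(1-\tau)\epsilon^2.\tag{21}$$
Build a separable instance with $\lfloor\tau d/3\rfloor$ coordinates of each of I2–I4, and I1 in the rest.

The squared error in a coordinate of type $j$ is a function $\Phi_j(S,\mathbf U)$ of the schedule and of that coordinate's $NT$ uniform variables. This function is bounded. It is almost surely continuous at each fixed $S$, because ties in (2) have probability zero. The set of schedules is compact.

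Under these conditions, the uniform law of large numbers [22, Lemma 2.4] states that averages over independent copies of $\mathbf U$ converge to $\mathcal E_j(S)$ in probability, uniformly in $S$. An adaptive rule produces the same path as the schedule it ends up choosing. So, with probability tending to one as $d\to\infty$, its error per coordinate is at least $(1-\tau)\epsilon^2-o(1)$ by (21), uniformly over rules. Letting $\tau\downarrow0$ and taking the same limits as before finishes the proof. ∎

### F. Proof of Theorem 2(a)

Take
$$B=\frac{\log T}\lambda,\qquad M=\Big\lceil\frac1B\sqrt{\frac{2FNT}{LV}}\Big\rceil,\qquad K_m=K=\lfloor T/M\rfloor-1.$$
Put $v=VB^2/(NK)=o(1)$. Let $\Gamma_m=\|\nabla f(\bar{\mathbf x})\|_{\mathbb E}$ and $D_m=\|\mathbf Y\|_{\mathbb E}$ after $m$ cycles. By (5) and smoothness, cycle $m+1$ increases $\mathbb Ef(\bar{\mathbf x})$ by at most $-\Gamma_m^2/(2L)+L(D_m^2+v)/2$. Thus
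$$\sum_{j<m}\Gamma_j^2\le2LF+L^2\sum_{j<m}(D_j^2+v).\tag{22}$$

Suppose $D_j\le1$ for all $j<m$. Then (22), (5) and Cauchy–Schwarz give $\|\bar{\mathbf x}-\mathbf x_0\|_{\mathbb E}=O(M)$ at the start of cycle $m$. Hence $\|\mathbf G(\bar{\mathbf x})\|_{\mathbb E}=O(\sqrt T)$ there. Since $\exp(-\lambda B)=1/T$ and $B/K=O(T^{-1/2})$, (6) gives $D_m=O(T^{-1/4})$. By induction, this holds for all $m\le M$ when $T$ is large.

Now (22) yields
$$\frac1M\sum_{m<M}\Gamma_m^2\le\frac{2LF}M+L^2v+O(T^{-1/2})=(2\sqrt2+o(1))\Psi_T.$$
Finally $\mathcal G\le\frac1M\sum_{m<M}(\Gamma_m+LD_m)^2\le3\Psi_T$ for large $T$. ∎

### G. Proof of Theorem 2(b) and (c)

Dividing the functions by $L$ divides both $\mathcal G$ and $\Psi_T$ by $L^2$. We may thus assume $L=1$ and $\alpha_k+\beta_k\le1$. A parameter $r=r_T\to0$ will be chosen at the end. Throughout, $T$ is large, and $d$ is then taken large. We write $o_d(1)$ for quantities that vanish as $d\to\infty$ with $T$ fixed, uniformly over rules. Note that $\Delta=o_d(1)$.

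**Step 1: The instance.** Place the origin at a cell center and let $\mathbf x_0=0$. Write $\mathbf x=(p,\mathbf v)$ and $\mathbf v=(b,\mathbf n)$, with $p,b\in\mathbb R$ and $\mathbf n\in\mathbb R^{d-2}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Define
$$H(\mathbf x)=2cr^2\sin(p/r)\,\chi(\|\mathbf v\|/r),\qquad p_\star=\frac F{2cr},$$
$$f_i(\mathbf x)=-crp+\frac c2\max\{p-p_\star,0\}^2+H(\mathbf x)+\frac18\|\mathbf v\|^2-\frac\zeta2e_ib.$$
The Hessian of $H$ has norm $O(c)$, independently of $d$ and $r$. Choose the universal constant $c\le1/8$ so small that each $\nabla f_i$ is $1$-Lipschitz and $\|\nabla_{\mathbf v}H\|\le r/8$. Note that $\nabla_{\mathbf v}H$ is parallel to $\mathbf v$ and vanishes for $\|\mathbf v\|\le r$. For small $r$ the instance lies in $\mathcal W_d$.

Every point with $p\le p_\star$ has $\|\nabla f\|\ge cr$. Indeed, $\partial_pf=-cr$ if $\|\mathbf v\|\le r$, and $\|\nabla_{\mathbf v}f\|\ge r/8$ otherwise. We will show that, with probability at least $1/2$, no iterate passes $p_\star$. This gives $\mathcal G\ge c^2r^2/2$ for any weights.

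**Step 2: The noise.** The gradient $\nabla_{\mathbf n}f_i$ is a multiple of $\mathbf n$ with factor in $[1/8,3/8]$. So $\mathbf n_{j,k}$ stays in its initial cell, and its rounding error $\boldsymbol\xi_{j,k}$ has conditional total variance
$$\nu_{j,k}=(d-2)\Delta^2/4-\|\mathbf n_{j,k}\|^2\le V.$$
Consider $\|\boldsymbol\xi_{j,k}\|^2-\nu_{j,k}$ and the inner products of distinct error vectors. Each is conditionally a sum of $d-2$ independent centered terms bounded by $\Delta^2$, so its second moment is $O(1/d)$. By Chebyshev's inequality, with probability at least $1/2$ all of them are at most $d^{-1/4}$ in absolute value. We work on this event. For all coefficients $|c_{j,k}|\le1$ simultaneously,
$$\Big\|\sum c_{j,k}\boldsymbol\xi_{j,k}\Big\|^2=\sum c_{j,k}^2\nu_{j,k}+o_d(1).\tag{23}$$

Put $a_k=\alpha_k/4$, define $y_k$ by (7), and let
$$\beta_k'=\frac{\beta_k}{1-a_k}\le1,\qquad\mathbf P_k=(1-\beta_k')\mathbf I+\beta_k'\mathbf A,\qquad\ell_k=-\log(1-\lambda\beta_k').$$
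The matrix $\mathbf P_k$ is doubly stochastic and has norm $\exp(-\ell_k)$ on $\mathbf 1^\perp$.

Let $\hat{\mathbf v}_{i,k}=(\hat b_{i,k},\hat{\mathbf n}_{i,k})$ follow the recursion of $\mathbf v_{i,k}$ with the same rounding errors but without the term $\nabla_{\mathbf v}H$. The linear part of this recursion is $(1-a_k)\mathbf P_k$, and the omitted term has norm at most $a_kr/2$. Hence $\|\mathbf v_{i,k}-\hat{\mathbf v}_{i,k}\|\le r/2$. Moreover, $\hat b_{i,k}=2\zeta e_iy_k+o_d(1)$, and the coefficient of $\boldsymbol\xi_{j,l}$ in $\hat{\mathbf n}_{i,k}$ is
$$\beta_l\,(\mathbf P_{k-1}\cdots\mathbf P_{l+1}\mathbf A)_{ij}\prod_{l<m<k}(1-a_m).\tag{24}$$

Call a time $t<T$ *open* if $\|\mathbf v_{i,t}\|<2r$ for some $i$. For such $i$ and $t$,
$$\|\hat{\mathbf n}_{i,t}\|\le\frac52r,\qquad y_t\le\theta:=\frac{3r}{2\zeta\min_j|e_j|}.\tag{25}$$

**Step 3: Progress requires open times.** Let $p_k^{\max}$ be the largest $p$-coordinate of any iterate up to time $k$. For fixed $\mathbf v$, the map $p\mapsto(1-\beta_k)p-\alpha_k\partial_pf_i(p,\mathbf v)$ is nondecreasing. Therefore
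$$p_{i,k+1}\le p_k^{\max}-\alpha_k\partial_pf_i(p_k^{\max},\mathbf v_{i,k})+\Delta.$$
So $p_k^{\max}$ increases by at most $3cr\alpha_k+\Delta$ per step. It increases by at most $\Delta$ if $k$ is not open and $\cos(p_k^{\max}/r)\ge1/2$.

The condition $\cos(p/r)\ge1/2$ defines intervals of length $2\pi r/3$, and at least $p_\star/(8r)$ of them lie inside $(0,p_\star)$. The maximum overshoots the left end of such an interval by at most $3r/8+\Delta$, and $T\Delta=o_d(1)$. To cross it, the open steps taken inside it must therefore supply a distance of at least $r$. Their stepsizes sum to at least $1/(3c)>2$. Thus passing $p_\star$ requires
$$\sum_{k\text{ open}}\alpha_k\ge\frac{p_\star}{4r}\ge\frac F{r^2}.\tag{26}$$

**Step 4: An open time follows a long window of small mixing steps.** For a set $J$ of times, write $a(J)=\sum_Ja_k$ and $\ell(J)=\sum_J\ell_k$. Let $t$ be open, with $i$ as in (25), and suppose $\sum_{k<t}\alpha_k\ge1$. Its *window* is the shortest interval $I=[k_0,t)$ with $\sum_I\alpha_k\ge1$. Then $1/4\le a(I)\le1/2$ and $\prod_I(1-a_k)\ge1/2$.

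Unrolling (7) shows that every interval $J=[k',t')\subseteq I$ satisfies
$$y_{t'}\ge\tfrac12\,a(J)\exp(-\ell(J)).\tag{27}$$
In particular, $\ell(I)\ge\log(1/(8\theta))$. For $l<k_0$, the matrix entries in (24) with $k=t$ are therefore within $8\theta$ of $1/N$, and hence at least $1/(2N)$.

Consequently, for $l<k_0$ and $k\in I$, the coefficient of $\boldsymbol\xi_{j,l}$ in any $\hat{\mathbf n}_{i',k}$ is at most $4N$ times its coefficient in $\hat{\mathbf n}_{i,t}$. By (23) and (25),
$$\|\hat{\mathbf n}_{i',k}\|^2\le112N^2r^2+V\sum_{k_0\le l<k}\beta_l^2.$$
As long as the last sum is at most $56Nr^2/V$, all $\|\mathbf n_{j,k}\|$ are $O(r)$, so all $\nu_{j,k}\ge V/2$.

A row of a stochastic matrix has squared norm at least $1/N$. By (23) and (24), each such step $k$ thus contributes at least $V\beta_k^2/(8N)$ to $\|\hat{\mathbf n}_{i,t}\|^2$. If the sum ever exceeded $56Nr^2/V$, the steps up to its first excess would contribute more than $7r^2$, contradicting (25). Hence
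$$\sum_{k\in I}\beta_k^2\le56Nr^2/V.\tag{28}$$
In particular, $\ell_k\le2\lambda\beta_k$ on $I$. Cauchy–Schwarz now gives
$$|I|\ge\frac{V\log^2(1/(8\theta))}{224N\lambda^2r^2}.\tag{29}$$

**Step 5: Proof of (b).** Take the last open time $t_1$ and its window $I_1$. Then take the last open time $t_2$ before $I_1$ and its window $I_2$, and continue while windows exist. The sets $I_j\cup\{t_j\}$ are disjoint, and each has $\sum\alpha_k\le3$. The uncovered open times have $\sum\alpha_k\le2$.

If (26) holds, there are at least $F/(4r^2)$ windows. Choose $r^2=\Psi_T/200$, so that $\log(1/(8\theta))\ge\frac15\log T$. By (29), the total length of the windows is at least
$$\frac{FV\log^2T}{22400\,N\lambda^2r^4}=\frac{40000}{22400}\,T>T,$$
which is impossible. Step 1 now gives (b).

**Step 6: Proof of (c).** Let $\alpha_k$ be nonincreasing. Every open $k\ge1$ then has $a_k\le a_{k-1}\le y_k\le\theta$. Fix a window $I=I_j$ with endpoint $t=t_j$, and let $S_j$ be the sum of $a_k$ over the open times $k\ge1$ in $I\cup\{t\}$. We claim that
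$$S_j\,a_{t_j}=O(r^4).\tag{30}$$

Assume $a_t>0$. Starting from $t'=t$, take the shortest interval $J=[k',t')\subseteq I$ with $a(J)\ge4\theta$. Replace $t'$ by the last open time at most $k'$, and repeat while possible. This produces $n\ge1$ disjoint intervals. Each set $(k',t']$ contributes at most $5\theta$ to $S_j$, and so does the final remainder. Hence $S_j\le10n\theta$.

Each $J$ has $|J|\le5\theta/a_t$ by monotonicity, and $\ell(J)\ge\log2$ by (25) and (27). By Cauchy–Schwarz, $\sum_J\beta_k^2$ is at least a constant times $a_t/\theta$. Then (28) gives $na_t=O(\theta r^2)$, which proves (30).

Monotonicity also gives $a_{t_{j+1}}\ge a(I_j)/|I_j|\ge1/(4|I_j|)$, so $S_{j+1}=O(r^4|I_j|)$. Summing over the disjoint windows,
$$\sum_{k\text{ open}}\alpha_k\le6+O(r^4T).$$
This contradicts (26) when $r^2$ is a sufficiently small constant times $T^{-1/3}$. Step 1 now gives (c). ∎
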